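# Semi-Infinite Optimization. The Combinatorial Type of a Typical Feasible Set

Claude

*Autonomous unpublished manuscript*

Continuous linear inequality systems in $R^n$, $n\ge2$, indexed by an infinite compact Hausdorff space, are compared by means of homeomorphisms which preserve the active constraints. Outside a set of first Baire category, the consistent systems fall into countably many types. If the index space has no isolated points, there are exactly two types, a bounded and an unbounded one, and the bounded type has exactly $n$ kinds of extremal points.

## 0. Introduction

Let $n\ge 2$ and let $T$ be an infinite compact Hausdorff space. An element $\beta=(B,b)$ of the Banach space $C(T)^n\times C(T)$ defines the infinite polyhedral set
$$\Omega_\beta=\{x\in R^n:\langle B(t),x\rangle\ge b(t)\ \text{ for all } t\in T\}.$$
As in [1], $S\Gamma$ denotes the set of systems which satisfy the Slater condition and have $\operatorname{rank}B(T)=n$. It is open, and it is dense among the consistent systems [1]. For $\beta\in S\Gamma$ and $x\in\Omega_\beta$ we consider the normalized active constraints
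$$A_\beta(x)=\Big\{\frac{(B(t),b(t))}{\|B(t)\|}:\langle B(t),x\rangle=b(t)\Big\},\qquad A_\beta=\bigcup_{x\in\Omega_\beta}A_\beta(x).$$

We call two systems, possibly with different index spaces, *equivalent* if there are homeomorphisms $H:\Omega_\beta\to\Omega_{\beta'}$ and $\tau:A_\beta\to A_{\beta'}$ such that
$$(*)\qquad \tau(A_\beta(x))=A_{\beta'}(H(x))\quad\text{for all }x\in\Omega_\beta .$$
For irredundant descriptions of polytopes this is combinatorial equivalence. Polytopes have infinitely many combinatorial types. We ask how many types the typical infinite polyhedral sets have, in the sense of Baire category.

Theorem 4.2 gives the answer. A residual set of systems splits into countably many relatively open classes. If $T$ has no isolated points, there is one bounded class and one unbounded class, and they do not depend on $T$. If $T$ has an isolated point, there are at least two bounded classes.

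Christov and Todorov [1] say that an extremal point is of the first kind if the active vectors $B(t)$ have rank $n$, and of the second kind otherwise. For typical bounded systems over a space without isolated points, we show that this rank is the *only* invariant of a boundary point, and that it takes each of the values $1,\dots,n$ (Theorem 4.3). The parametric problems $\min\{\langle p,x\rangle:x\in\Omega_\beta\}$ of any two such systems are topologically conjugate, together with their multipliers (Theorem 5.1).

The generic theorems of [1, 2] concern the solution for a single objective. The closest result on the whole boundary that we know is due to Wieacker [3]: the convex hull of a typical compact set is smooth, and its extremal points form a Cantor set. The strict convexity in Theorem 4.3 is the polar form of this smoothness. Corollary 5.2 goes further and shows that typical hulls all have the same facial structure.

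Our back-and-forth argument follows the projective Fraïssé method of Irwin and Solecki [4]. Solecki [5] proved an amalgamation theorem for a class of maps of abstract simplicial complexes generated by stellar moves. Here the amalgam must be a convex polytope arbitrarily close to a given one. We construct it directly, for a different class of maps, using standard facts about polytopes, regular subdivisions and piecewise linear (PL) maps [6, 7, 8].

## 1. Simple polytopes

Let $d$ be the Hausdorff distance. For a compact $X\subset R^n$ with $0\in\operatorname{int}\operatorname{co}X$ we put

1. $Q_X=\{y:\langle e,y\rangle\le1\text{ for all }e\in X\}$;
2. $X(y)=\{e\in X:\langle e,y\rangle=1\}$ for $y\in Q_X$;
3. $F_I=\{y\in Q_X:I\subset X(y)\}$ for $I\subset X$, and $F_e=F_{\{e\}}$.

A nonempty set $I\subset X$ is *compatible* if $F_I\ne\emptyset$.

**1.1. Definition.** *A model is the vertex set $V$ of a simplicial polytope with rational vertices and with $0$ in its interior, each element of $V$ being declared either rigid or free.*

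There are countably many models. The polytope $Q_V$ is simple, with facets $F_v$. A compatible $I\subset V$ is linearly independent, and $V(y)=I$ on the relative interior of $F_I$.

Let $\lambda_V(e)$ be the point of $V$ nearest to $e$. By compactness, all small $\delta>0$ have the following properties.

- **(D1)** $\operatorname{dist}(v,\operatorname{co}(V\setminus\{v\}))>3\delta$ for all $v\in V$.
- **(D2)** If $X$ is compact and $d(X,V)<\delta$, then $0\in\operatorname{int}\operatorname{co}X$, and $\lambda_V$ sends compatible subsets of $X$ to compatible sets. A subset of $X$ which it sends injectively to a compatible set is linearly independent.

**1.2. Definition.** *A map of models $\varphi:W\to V$ is a merging if*

(i) *each rigid element has exactly one preimage, which is rigid, and free elements have only free preimages;*

(ii) *there is a PL homeomorphism $h_\varphi:\partial Q_W\to\partial Q_V$ with $h_\varphi(F_w)\subset F_{\varphi(w)}$ for all $w$.*

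Compositions of mergings are mergings. A relative interior point of $F_v$ can lie in $h_\varphi(F_w)$ only if $\varphi(w)=v$. Hence $F_v$ is the union of these sets $h_\varphi(F_w)$, that is,
$$V(h_\varphi(y))=\varphi(W(y)),\qquad y\in\partial Q_W.\tag{1}$$
In particular, $\varphi$ preserves compatibility, and every compatible subset of $V$ is the one-to-one image of a compatible subset of $W$.

**1.3. Lemma.** *Let $V$ be a model. If a model $W$ is close enough to $V$ and $\lambda_V:W\to V$ satisfies* (i), *then $\lambda_V$ is a merging. Moreover, for fixed $z\in\partial Q_V$ there are points $y\in Q_W$ with $\lambda_V(W(y))=V(z)$ which tend to $z$ as $d(W,V)\to0$.*

Proof. Let $\eta=d(W,V)$ and
$$r_v(y)=\max_{\lambda_V(w)=v}\langle w-v,y\rangle,\qquad f_v(y)=1-\langle v,y\rangle-r_v(y).$$
The functions $r_v$ are PL and $\eta$-Lipschitz, and they vanish at $0$. We have $Q_W=\{y:f_v(y)\ge0,\ v\in V\}$. Put
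$$D_I=\{y\in Q_W:f_v(y)=0\text{ for }v\in I\}.$$
By (D2), $D_I$ is empty if $I\neq\emptyset$ is not compatible.

Let $I$ be compatible and fix $z$ with $V(z)=I$. Write $y=z+y'+y''$ with $y'\in\operatorname{span}I$ and $y''\in I^\perp$. The equations $f_v=0$, $v\in I$, become
$$\langle v,y'\rangle=-r_v(z+y'+y''),\qquad v\in I.$$
For small $\eta$ the contraction principle gives a unique solution $y'=\gamma(y'')$. Both $\|\gamma(0)\|$ and the Lipschitz constant of $\gamma$ are $O(\eta)$. The graph of $\gamma$ is a polyhedron, so $\gamma$ is PL. On this graph, $f_u$ for $u\notin I$ takes the form
$$G_u(y'')=1-\langle u,z\rangle-\langle u,y''\rangle+e_u(y''),$$
where $|e_u(0)|$ and the Lipschitz constant of $e_u$ are $O(\eta)$.

Let $m=\min_{u\notin I}(1-\langle u,z\rangle)>0$. For small $\eta$ all $G_u(0)$ are positive, so the point $z+\gamma(0)$ proves the second assertion. Since $F_I$ is bounded, there is $M$, independent of small $\eta$, such that $\min_uG_u<0$ on the sphere $\|y''\|=M$.

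Suppose $\|y''\|\le M$ and $G_u(y'')=0$. Then $\langle u,y''\rangle\ge m/2$. Hence the slope of $G_u$ along the ray through $y''$ is everywhere at most $-m/(2M)+O(\eta)<0$. It follows that on each ray $\min_uG_u$ has exactly one zero, is positive before it and is negative after it.

Thus $D_I$ is a point if $|I|=n$. Otherwise it is, in the coordinates $y''$, a cone over $\bigcup_{J\supsetneq I}D_J$. The faces $F_I$ have the same two properties. Conical extension, in order of decreasing $|I|$, gives a PL homeomorphism $\partial Q_W\to\partial Q_V$ which maps each $D_I$ onto $F_I$. Since $F_w\subset D_{\{\lambda_V(w)\}}$, it satisfies (ii). ∎

From now on $\delta(V)$ denotes a number which satisfies (D1) and (D2), and for which the first assertion of Lemma 1.3 holds whenever $d(W,V)<\delta(V)$.

**1.4. Theorem.** *Let $V,V'$ be models, and let $h:\partial Q_V\to\partial Q_{V'}$ be a PL homeomorphism which induces a bijection between their rigid facets. For every $\varepsilon>0$ there are a model $W$ and a merging $\chi:W\to V'$ such that*

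a) *$d(W,V)<\varepsilon$ and $\lambda_V:W\to V$ is a merging;*

b) *the free facets of $Q_W$ have diameter less than $\varepsilon$;*

c) *$h(F_{\lambda_V(w)})\cap F_{\chi(w)}$ has dimension $n-1$ for every $w\in W$.*

Proof. *Step 1: a triangulation which is regular on both sides.* Take a triangulation $\Sigma_0$ of $\partial Q_V$ of mesh less than $\varepsilon$, each simplex of which lies in a facet and is mapped affinely by $h$ into a facet.

For each $(n-2)$-simplex of $\Sigma_0$ choose a nonzero linear functional vanishing on it. Let $g_0$ be the sum of the absolute values of these functionals. It is convex, and its cells of linearity on the facets subdivide $\Sigma_0$. Define $g_0'$ in the same way from $h(\Sigma_0)$.

Let $\Sigma_1$ be the common refinement of the cells of $g_0$ and the preimages of the cells of $g_0'$. Give generic heights to the vertices of $\Sigma_1$, and let $g_1$ be their lower convex envelope on each cell. This function is continuous, and its cells of linearity form a triangulation $\Sigma$.

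We use the following elementary fact. Suppose $f$ is convex and PL on a polytope, and $f_1$ is continuous, PL and convex on every cell of $f$. Then $f+\eta f_1$ is convex for small $\eta>0$, and its cells are the cells of $f_1$ inside those of $f$. Consequently, for $0<\eta_2\ll\eta_1\ll1$, the functions
$$g=g_0+\eta_1\,g_0'\circ h+\eta_2\,g_1,\qquad g'=g_0'+\eta_1\,g_0\circ h^{-1}+\eta_2\,g_1\circ h^{-1}$$
are convex on each facet of $Q_V$ and $Q_{V'}$, respectively. Their cells of linearity are exactly the simplices of $\Sigma$ and $h(\Sigma)$.

*Step 2: bending the free facets.* For each vertex $z$ of $\Sigma$ the set $V(z)$ is linearly independent. So there is a vector $\xi(z)$ with
$$\langle v,\xi(z)\rangle=-g(z)\ \text{ for free }v\in V(z),\qquad \langle v,\xi(z)\rangle=0\ \text{ for rigid }v\in V(z).$$
Put $z_s=z+s\xi(z)$ for small $s>0$, and let $\tilde Q$ be the convex hull of the points $z_s$.

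Let $S$ be an $(n-1)$-simplex of $\Sigma$ in a free facet $F_v$. Define $\ell_S$ and $w_S$ by $\langle\ell_S,z\rangle=g(z)$ and $\langle w_S,z_s\rangle=1$ at the vertices $z$ of $S$. Then $w_S=v+s\ell_S+O(s^2)$. For a vertex $z\in F_v\setminus S$, Step 1 gives
$$\langle w_S,z_s\rangle=1+s(\langle\ell_S,z\rangle-g(z))+O(s^2)<1.$$
For $z\notin F_v$ we have $\langle w_S,z_s\rangle<1$ by continuity. Thus $w_S$ defines a facet of $\tilde Q$ which contains $z_s$ exactly when $z\in S$. Likewise, a rigid $v$ defines a facet which contains $z_s$ exactly when $z\in F_v$.

There are no other facets. Indeed, the simplexwise affine map $z\mapsto z_s$ sends $\partial Q_V$ into the union of those just found. It is homotopic to the inclusion in $R^n\setminus\{0\}$, so it covers $\partial\tilde Q$.

Hence $\tilde Q=Q_{\tilde W}$, where $\tilde W$ consists of the rigid $v$ and of the points $w_S$, which we declare free. The same construction for $V'$ and $g'$ gives a set $\tilde W'$. The incidences between facets and the points $z_s$ determine the face lattice, and they agree on the two sides. So $h$ induces a combinatorial equivalence of $\operatorname{co}\tilde W$ and $\operatorname{co}\tilde W'$, with $w_S\mapsto w'_{h(S)}$.

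*Step 3: passing to simplicial polytopes.* Pull the free vertices of both polytopes one after another, in the same order. This means replacing $w$ by $(1+\eta)w$ with small $\eta>0$. The facets which miss $w$ survive. A facet containing $w$ is replaced by the pyramids with apex $(1+\eta)w$ over those of its own facets which miss $w$ [6, §5.2]. Therefore the two polytopes remain combinatorially equivalent.

Once $w$ has been pulled, it is linearly independent of the other vertices of each facet containing it. This persists, since later pullings only rescale vertices and pass to subsets of facets. So at the end a linear dependence among the vertices of a facet can involve only rigid vertices. By Step 2 these form a compatible subset of $V$, so they are independent. Thus both polytopes are simplicial.

A further small perturbation makes their vertices rational and gives models $W,W'$. If all perturbations are small enough, b) holds, and the maps $\lambda_V:W\to V$ and $\lambda_{V'}:W'\to V'$ are mergings by Lemma 1.3. The combinatorial equivalence $\iota:W\to W'$ is a merging, as barycentric subdivision shows. Put $\chi=\lambda_{V'}\iota$. Assertion c) is clear for rigid $w$. If $w$ comes from $w_S$, the intersection in c) contains $h(S)$. ∎

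**1.5. Corollary.** *Let $\varphi:V\to Z$ and $\varphi':V'\to Z$ be mergings. Then Theorem 1.4 applies to $h=h_{\varphi'}^{-1}h_\varphi$ and gives $\varphi\lambda_V=\varphi'\chi$ on $W$.*

Proof. The hypothesis on $h$ follows from (i) and (1). By c), the facets of $Q_Z$ indexed by $\varphi\lambda_V(w)$ and $\varphi'\chi(w)$ share a set of dimension $n-1$. Hence they coincide. ∎

**1.6. Lemma.** *Let $V$ be a model, $z\in\partial Q_V$, and $L$ the union of the facets which miss $z$.*

a) *Suppose $z$ is a vertex and $\Delta$ is a model with $n+1$ elements. Let $\varphi:V\to\Delta$ be injective on $V(z)$ and send $V\setminus V(z)$ to the remaining element of $\Delta$. Then $\varphi$ satisfies* (ii).

b) *Given a compact $K\subset\partial Q_V\setminus L$ and a neighbourhood $O$ of $z$, some PL homeomorphism $r$ of $\partial Q_V$ preserves every facet and satisfies $r(K)\subset O$.*

Proof. The polytope $Q_V$ is the cone over $L$ with apex $z$. Triangulate $L$ so that its faces are subcomplexes.

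a) Central projection from $z$ carries this triangulation to a triangulation of the vertex figure, which is an $(n-1)$-simplex. Extend the resulting simplicial isomorphism conically. It maps $Q_V$ onto an $n$-simplex, $L$ onto the base, and the facets through $z$ onto the other facets. Now compose with an affine map onto $Q_\Delta$.

b) Order the vertices of the triangulation and put $z_i^s=z+s(z_i-z)$ for $0<s<1$. Divide the cone over each simplex $[z_0,\dots,z_m]$ into $[z,z_0^s,\dots,z_m^s]$ and the simplices $[z_0^s,\dots,z_i^s,z_i,\dots,z_m]$. These triangulations of $Q_V$ are isomorphic for all $s$. The simplicial isomorphism from a value of $s$ near $1$ to a value near $0$ gives $r$. ∎

## 2. Universal maps

Let $T^\circ$ be the complement of the closure of the set of isolated points of $T$. Every nonempty open subset of $T^\circ$ is infinite. The union of $T^\circ$ and the isolated points is dense in $T$.

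We work in the open set $\mathcal M(T)=\{a\in C(T)^n:0\in\operatorname{int}\operatorname{co}a(T)\}$ and put
$$T_a=\{t:a(t)\in\partial\operatorname{co}a(T)\},\qquad E_a=a(T_a),\qquad Q_a=Q_{a(T)}=Q_{E_a}.$$
If $N$ is an open neighbourhood of $T_a$, then $a(T\setminus N)$ is a compact subset of $\operatorname{int}\operatorname{co}a(T)$. Therefore
$$T_{a'}\subset N\quad\text{for all $a'$ close to $a$.}\tag{2}$$

**2.1. Definition.** *A model $V$ is a frame of $a$ if $d(E_a,V)<\delta(V)$ and the set $\{t\in T_a:\lambda_V(a(t))=v\}$ is a single isolated point of $T$ for rigid $v$ and lies in $T^\circ$ for free $v$. The map $a$ is polyhedral with model $V$ if, in addition, $E_a=V$.*

**2.2. Lemma.** *The set $U(V)$ of maps with frame $V$ is open. The isolated point which belongs to a rigid $v$ is locally constant on $U(V)$.*

Proof. Choose open neighbourhoods $N_v$ of the sets in Definition 2.1, equal to the isolated point or contained in $T^\circ$, with $\sup_{N_v}\|a-v\|<\delta(V)$. For $a'$ near $a$ the same bound holds, and $T_{a'}\subset\bigcup N_v$ by (2).

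It remains to see that $T_{a'}$ meets every $N_v$. If it missed $N_v$, then $a'(N_v)\subset\operatorname{co}E_{a'}$ would lie within $\delta(V)$ of $\operatorname{co}(V\setminus\{v\})$. This contradicts (D1). ∎

**2.3. Lemma.** a) *The polyhedral maps are dense in $\mathcal M(T)$.*

b) *Let $a$ be polyhedral with model $V$, and let $\varepsilon>0$. If a model $W$ is close enough to $V$ and $\lambda_V:W\to V$ is a merging, then some polyhedral $a'$ with model $W$ satisfies $\|a'-a\|<\varepsilon$.*

Proof. Fix $a\in\mathcal M(T)$ and $\varepsilon>0$, and take $s\in(0,1)$ with $s\|a\|<\varepsilon$. Choose $\eta\in(0,\varepsilon)$ so that $d(\operatorname{co}W,\operatorname{co}a(T))<\eta$ implies $(1-s)a(T)\subset\operatorname{int}\operatorname{co}W$.

Suppose we have such a model $W$ and distinct points $t_w$ with $\|a(t_w)-w\|<\eta$, isolated for rigid $w$ and in $T^\circ$ for free $w$. Take disjoint neighbourhoods of the points $t_w$, equal to $\{t_w\}$ or contained in $T^\circ$, on which $\|a-w\|<\eta$. Take continuous $\zeta_w:T\to[0,1]$ supported in them, with $\zeta_w(t_w)=1$. Put
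$$a'=\Big(1-\sum_w\zeta_w\Big)(1-s)a+\sum_w\zeta_w\,w.$$
Then $\|a'-a\|<\varepsilon$. We have $a'(t)=w$ if $\zeta_w(t)=1$, and all other values of $a'$ lie in $\operatorname{int}\operatorname{co}W$. So $a'$ is polyhedral with model $W$.

For a), choose finitely many indices, isolated or in $T^\circ$, whose images are $\eta/3$-dense in $a(T)$. Move the images by less than $\eta/3$ to rational points in general position. Let $W$ be the vertex set of their hull.

For b), keep the isolated indices of the rigid elements. For free $w$, choose distinct points $t_w$ in the infinite set $\{t\in T^\circ:\|a(t)-\lambda_V(w)\|<\eta/2\}$. ∎

**2.4. Definition.** *A map $a\in\mathcal M(T)$ is universal if it has the following properties.*

**(U1)** *For every $k\geq 1$ it has a frame $V_k$ with $d(E_a,V_k)<1/k$ such that, for each free $v\in V_k$, the set $\{y\in Q_a:v\in\lambda_{V_k}(E_a(y))\}$ has diameter less than $1/k$.*

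**(U2)** *For every frame $V$ and every merging $\varphi:Z\to V$ there are a frame $W$ and a merging $\chi:W\to Z$ with $\lambda_V=\varphi\chi\lambda_W$ on $E_a$.*

**2.5. Theorem.** *The universal maps form a residual subset of $\mathcal M(T)$.*

Proof. By (2), $E_{a'}$ lies in any given neighbourhood of $E_a$ when $a'$ is close to $a$. The body $Q_a$ depends continuously on $a$. So on $U(V)$ the distance and the diameters in (U1) are upper semicontinuous. Hence (U1) for a fixed $k$ is an open condition. It is also dense: start from a polyhedral map, apply Theorem 1.4 with $h$ the identity, and then apply Lemma 2.3 b).

Now fix a merging $\varphi:Z\to V$. The maps in $U(V)$ which satisfy the conclusion of (U2) for $\varphi$ form an open set, because $\lambda_V$ and $\lambda_W$ are locally constant near $E_a$. We show that this set is dense in $U(V)$.

Let $a\in U(V)$ be polyhedral with model $X$. By Lemma 1.3, $\lambda_V:X\to V$ is a merging. Corollary 1.5 gives models $W$ arbitrarily close to $X$, with mergings $\lambda_X:W\to X$ and $\chi:W\to Z$ such that $\lambda_V\lambda_X=\varphi\chi$. If $W$ is close enough to $X$, then $\lambda_V\lambda_X=\lambda_V$ on $W$. The map given by Lemma 2.3 b) is then as required.

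So each $\varphi$ excludes a nowhere dense set, and there are only countably many $\varphi$. ∎

## 3. Uniqueness of the universal map

In this section $a$ is universal, $E=E_a$ and $\lambda_k=\lambda_{V_k}|_E$. A vector $e\in E$ is *rigid* if $e=a(t)$ for an isolated $t$, and *free* otherwise. There are finitely many rigid vectors, each is isolated in $E$, and each has only one index.

A *labelling* is a map $\mu=\chi\lambda_W:E\to Z$, where $W$ is a frame and $\chi:W\to Z$ is a merging. A labelling is continuous and onto, and it preserves compatibility. A rigid label has one preimage, which is rigid. Free labels have only free preimages.

**3.1. Lemma.** *Let $\mu:E\to Z$ be a labelling.*

a) *For all large $k$ there is a merging $\chi:V_k\to Z$ with $\mu=\chi\lambda_k$.*

b) *For every merging $\varphi:Y\to Z$ there is a labelling $\nu:E\to Y$ with $\varphi\nu=\mu$.*

c) *A finite $I\subset E$ is compatible if $\lambda_k(I)$ is compatible for infinitely many $k$.*

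d) *Every set $E(y)$ is linearly independent. A free vector $e$ belongs to $E(y)$ for exactly one point $y=\pi(e)$.*

Proof. a) Let $W$ be a frame through which $\mu$ factors. For large $k$ we have $d(V_k,W)<\delta(W)$ and $\lambda_W\lambda_k=\lambda_W$ on $E$. This equality gives (i) for $\lambda_W:V_k\to W$, and Lemma 1.3 applies.

b) Write $\mu=\chi\lambda_k$. Corollary 1.5 gives a model $X$ and mergings $\rho:X\to V_k$, $\rho':X\to Y$ with $\chi\rho=\varphi\rho'$. By (U2) there is a labelling $\nu_0:E\to X$ with $\rho\nu_0=\lambda_k$. Take $\nu=\rho'\nu_0$.

c) Choose $y_k\in Q_{V_k}$ with $\lambda_k(I)\subset V_k(y_k)$. These points are bounded, and any limit point of them belongs to $F_I$.

d) For large $k$, $\lambda_k$ is injective on a given finite subset of $E(y)$, so (D2) applies. The second assertion follows from (U1). ∎

**3.2. Lemma.** *Suppose that all vectors of $E$ are free and that, in Lemma 3.1 b), $\mu$ is injective on $E(y_0)$ for some $y_0\in\partial Q_a$. Let $\theta:E(y_0)\to Y$ have compatible image and satisfy $\varphi\theta=\mu$. Then $\nu$ can be chosen equal to $\theta$ on $E(y_0)$.*

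Proof. Put $I=\mu(E(y_0))$ and $J=\theta(E(y_0))$, and write $\mu=\chi\lambda_k$. We claim that for large $k$ the set
$$K=h_\chi\Big(\bigcup_{e\in E(y_0)}F_{\lambda_k(e)}\Big)$$
meets only the facets indexed by $I$.

Otherwise, by (1), there are $e\in E(y_0)$ and, for infinitely many $k$, vectors $e_k\in E$ such that $\mu(e_k)\notin I$ and $\{\lambda_k(e),\lambda_k(e_k)\}$ is compatible. Passing to the limit as in Lemma 3.1 c), we find $e^*\in E$ with $\mu(e^*)\notin I$ and $\{e,e^*\}$ compatible. Since $\pi(e)=y_0$, we get $e^*\in E(y_0)$, a contradiction.

Choose $z'$ with $Y(z')=J$, and put $z=h_\varphi(z')$. Then $Z(z)=I$, and
$$O=h_\varphi(\{y\in\partial Q_Y:Y(y)\subset J\})$$
is a neighbourhood of $z$. Take $r$ from Lemma 1.6 b), with $r(K)\subset O$. The homeomorphism $rh_\chi$ also satisfies (ii) for $\chi$. Use it in place of $h_\chi$ in the proof of Lemma 3.1 b).

For $e\in E(y_0)$, Theorem 1.4 c) now shows that $F_{\nu(e)}$ meets $h_\varphi^{-1}(O)$. Hence $\nu(e)\in J$. Since $\varphi$ is injective on $J$ and $\varphi\nu(e)=\varphi\theta(e)$, we obtain $\nu(e)=\theta(e)$. ∎

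**3.3. Theorem.** *Let $a,a'$ be universal maps, possibly on different spaces, with labellings $\mu:E\to Z$ and $\mu':E'\to Z$ onto the same model. Then there are homeomorphisms $\tau:E\to E'$ and $H:Q_a\to Q_{a'}$ such that*
$$\mu'\tau=\mu,\qquad \tau(E(y))=E'(H(y))\quad(y\in Q_a).\tag{3}$$
*Suppose moreover that $Z$ has no rigid elements, that $y_0,y_0'$ are boundary points, and that $\mu$ is injective on $E(y_0)$. If $\kappa:E(y_0)\to E'(y_0')$ is a bijection with $\mu'\kappa=\mu$, then $\tau$ can be chosen to extend $\kappa$, and then $H(y_0)=y'_0$.*

Proof. Starting from $Z_0=Z$, $\mu_0=\mu$, $\mu_0'=\mu'$, we construct mergings $\varphi_j:Z_{j+1}\to Z_j$ and labellings $\mu_j:E\to Z_j$, $\mu_j':E'\to Z_j$ with
$$\varphi_j\mu_{j+1}=\mu_j,\qquad\varphi_j\mu'_{j+1}=\mu'_j.$$
For even $j$, Lemma 3.1 a) gives $\mu_j=\varphi_j\lambda_k$ with $k>j$. Put $Z_{j+1}=V_k$ and $\mu_{j+1}=\lambda_k$, and obtain $\mu'_{j+1}$ from Lemma 3.1 b) for $a'$. For odd $j$, exchange the roles of $a$ and $a'$. Under the additional hypotheses, Lemma 3.2 lets us keep the relation $\mu_j'\kappa=\mu_j$ on $E(y_0)$.

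The map $e\mapsto(\mu_j(e))_j$ from $E$ to the inverse limit of the $Z_j$ is continuous. It is onto by compactness. It is injective because the fibres of $\lambda_k$ have diameter at most $2/k$. The same holds for $E'$. So there is a homeomorphism $\tau$ with $\mu_j'\tau=\mu_j$ for all $j$, and it extends $\kappa$ when $\kappa$ is given. By Lemma 3.1 c), d), both $\tau$ and $\tau^{-1}$ preserve compatibility. They also preserve rigidity.

We now construct $H$. The free vectors form a compact set, on which $\pi$ is continuous because its graph is closed. For free $e$, the set $E(\pi(e))$ consists of all vectors compatible with $e$. Hence $H(\pi(e))=\pi'(\tau(e))$ defines a homeomorphism between the images of $\pi$ and $\pi'$, and it satisfies (3).

Let $I$ be empty or a compatible set of rigid vectors, and let $P_I=\{y:\langle e,y\rangle=1,\ e\in I\}$. The indices which do not belong to vectors of $I$ form a compact set. So a point with $E(y)=I$ is interior to $F_I$ in $P_I$.

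If $E(y)\supsetneq I$, Lemma 3.1 d) gives a vector $u$ with $\langle e,u\rangle=0$ on $I$ and $\langle e,u\rangle=-1$ on $E(y)\setminus I$. For small $s>0$ the same compactness gives $y+su\in Q_a$ and $E(y+su)=I$, whereas $y-su\notin Q_a$. Thus $F_I$ is a compact convex set of dimension $n-|I|$, with relative boundary $\{y:E(y)\supsetneq I\}$. The same is true of $F_{\tau(I)}$.

Treat these finitely many sets $I$ in order of decreasing cardinality. When $I$ is reached, $H$ is already a homeomorphism between the relative boundaries of $F_I$ and $F_{\tau(I)}$. Extend it radially; if $|I|=n$, both sets are points. This preserves (3). The last step, $I=\emptyset$, defines $H$ on all of $Q_a$. ∎

**3.4. Proposition.** *If all vectors of $E$ are free, then for each $m=1,\dots,n$ the points with $|E(y)|=m$ are dense in $\partial Q_a$.*

Proof. Let $J\subset V_k$ be a compatible $m$-set. We first find $l>k$, a merging $\chi:V_l\to V_k$ with $\chi\lambda_l=\lambda_k$, and a compatible $m$-set $J^+\subset V_l$ such that
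$$\chi(I)=J\quad\text{for every compatible }I\supset J^+.\tag{4}$$

Fix $z$ with $V_k(z)=J$. Theorem 1.4 gives a model $W$ close to $V_k$ and with small facets. By Lemma 1.3, some $m$-set $J_W\subset W$ is mapped onto $J$ and has a point of $F_{J_W}$ near $z$. The whole face $F_{J_W}$ is then near $z$, where all constraints $w$ with $\lambda_{V_k}(w)\notin J$ are inactive. So (4) holds for $J_W$ and $\lambda_{V_k}:W\to V_k$.

By Lemma 3.1 b), a), we have $\lambda_k=\lambda_{V_k}\chi_1\lambda_l$ for some $l>k$ and some merging $\chi_1:V_l\to W$. Put $\chi=\lambda_{V_k}\chi_1$, and let $J^+$ be a compatible $m$-set which $\chi_1$ maps onto $J_W$. Then (4) holds.

Iteration gives sets $J_j\subset V_{k_j}$, $j\ge0$. By compactness there is an $m$-set $I\subset E$ with $\lambda_{k_j}(I)=J_j$ for all $j$. By Lemma 3.1 c), $I\subset E(y)$ for some $y$. By (4), $\lambda_{k_j}(E(y))=J_j$ for all $j$, so $E(y)=I$.

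Given $y^*\in\partial Q_a$, we may start from a set $J_0$ which meets $\lambda_{k_0}(E(y^*))$. Then $\|y-y^*\|<1/k_0$ by (U1). ∎

## 4. Typical infinite polyhedral sets

Let $\hat T$ be $T$ with a new isolated point $\infty$. For $\beta\in S\Gamma$ and a Slater point $x_0$ put
$$c(t)=\frac{-B(t)}{\langle B(t),x_0\rangle-b(t)},\qquad c(\infty)=0.$$
Since $B(T)$ has rank $n$, we can choose $q\in\operatorname{int}\operatorname{co}c(\hat T)$. Then $a=c-q\in\mathcal M(\hat T)$.

The admissible triples $(\beta,x_0,q)$ form an open set, on which $a$ depends continuously on the triple. This map is also open. Indeed, keep $x_0$ and $f=\langle B,x_0\rangle-b$ fixed. A nearby map $a'$ is then obtained from
$$q'=-a'(\infty),\qquad B'=-f\,(a'+q'),\qquad b'=\langle B',x_0\rangle-f.$$
By Theorem 2.5, the triples with universal $a$ therefore form a residual set.

Let $G(T)$ be the set of those $\beta\in S\Gamma$ for which $a$ is universal for a dense set of admissible pairs $(x_0,q)$. By the Kuratowski–Ulam theorem [9, Ch. 15], *$G(T)$ is residual in $S\Gamma$*. This use of the theorem requires a countable base only in the factor $R^{2n}$.

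**4.1. Lemma.** *The set $\Omega_\beta$ is unbounded if and only if $-q\in E_a$. Let $\beta,\beta'$ have universal maps $a,a'$ with labellings onto the same model. Suppose that either both feasible sets are bounded, or both are unbounded and $-q,-q'$ have the same label. Then $\beta$ and $\beta'$ are equivalent.*

Proof. We have $\Omega_\beta=\{x:\langle c(t),x-x_0\rangle\le1,\ t\in\hat T\}$, and $\langle q,x-x_0\rangle<1$ on this set. Put
$$y=\frac{x-x_0}{1-\langle q,x-x_0\rangle},\qquad\text{so that}\qquad\langle a(t),y\rangle-1=\frac{\langle c(t),x-x_0\rangle-1}{1-\langle q,x-x_0\rangle}.$$
The map $x\mapsto y$ is a homeomorphism of $\Omega_\beta$ onto $\{y\in Q_a:-q\notin E_a(y)\}$. This set is dense in $Q_a$, so it is compact exactly when $-q\notin E_a$.

Further, $(u,r)\mapsto-u/(\langle u,x_0\rangle-r)-q$ is a homeomorphism of $\{(u,r):\|u\|=1,\ r<\langle u,x_0\rangle\}$ onto $R^n\setminus\{-q\}$. It sends $A_\beta(x)$ onto $E_a(y)$.

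Now apply Theorem 3.3. In the unbounded case $-q=a(\infty)$ is rigid, so $\tau(-q)=-q'$. In both cases (3) gives $(*)$. ∎

We can now prove the main results.

**4.2. Theorem.** *Let $n\ge2$, and let $T,T'$ be infinite compact Hausdorff spaces.*

a) *The residual set $G(T)$ consists of countably many equivalence classes, each open in $G(T)$.*

b) *Suppose $T$ and $T'$ have no isolated points. Then $\beta\in G(T)$ and $\beta'\in G(T')$ are equivalent if and only if their feasible sets are both bounded or both unbounded. Both cases occur.*

c) *If $T$ has an isolated point, then $G(T)$ contains at least two classes with bounded feasible sets.*

Proof. a) For $\beta\in G(T)$ choose a universal $a$ and a frame $V$. By Lemma 4.1, the class of $\beta$ is determined by $V$ together with the label of $-q$, or the absence of such a label. There are countably many possibilities. A system in $G(T)$ close to $\beta$ has a universal map close to $a$, and by Lemma 2.2 this map has the same data.

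b) The only possible rigid vector is $-q$. So a frame $V$ has no rigid element in the bounded case and exactly one in the unbounded case. Apply Lemma 1.6 a) at a vertex of $Q_V$, chosen in the rigid facet if there is one. We obtain a labelling onto a fixed model $\Delta$ with $n+1$ elements, of which none or one is rigid. Lemma 4.1 gives the equivalence.

The converse holds because $H$ preserves compactness. The conditions $0\in\operatorname{int}\operatorname{co}B(T)$ and $0\notin\operatorname{co}B(T)$ define nonempty open subsets of $S\Gamma$ with bounded and unbounded feasible sets, respectively.

c) The number of elements of $A_\beta$ which are active at more than one point is an invariant. For bounded $\beta\in G(T)$ it equals the number of rigid elements of a frame. This follows from Lemma 3.1 d) and from the equality $\dim F_e=n-1$ for rigid $e$, shown in the proof of Theorem 3.3.

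Take a model $V$ and distinct points $t_v\in T$, isolated for rigid $v$ and in $T^\circ$ for free $v$. With functions $\zeta_v$ as in Lemma 2.3, put $B=-\sum\zeta_vv$ and $b=-1$. For $x_0=q=0$ this system has frame $V$. All nearby systems in $G(T)$ are bounded and have universal maps with frame $V$.

If $T^\circ\ne\emptyset$, we can take $V$ with no rigid element or with one. If $T^\circ=\emptyset$, there are infinitely many isolated points, and we can take arbitrarily many rigid elements. ∎

**4.3. Theorem.** *Suppose $T$ and $T'$ have no isolated points, and let $\beta\in G(T)$ and $\beta'\in G(T')$ have bounded feasible sets.*

a) *The set $\Omega_\beta$ is strictly convex. At each boundary point $x$ the vectors $u$, $(u,r)\in A_\beta(x)$, are linearly independent.*

b) *For each $m=1,\dots,n$, the points with $|A_\beta(x)|=m$ are dense in $\partial\Omega_\beta$.*

c) *Let $x\in\partial\Omega_\beta$ and $x'\in\partial\Omega_{\beta'}$. Every bijection $A_\beta(x)\to A_{\beta'}(x')$ extends to an equivalence $(H,\tau)$ with $H(x)=x'$.*

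*In particular, the self-equivalences of $\beta$ have exactly $n$ orbits on $\operatorname{ext}\Omega_\beta$. One consists of the points of the first kind, and the other $n-1$ make up the second kind.*

Proof. We use the correspondences from the proof of Lemma 4.1. All vectors of $E_a$ are free.

a) A constraint active at the midpoint of a boundary segment would be active on the whole segment, contrary to Lemma 3.1 d). The set $E_a(y)+q$ is affinely independent and lies in the hyperplane $\langle\cdot,x-x_0\rangle=1$. So it is linearly independent, and its elements are nonzero multiples of the vectors $u$.

b) This is Proposition 3.4.

c) Let $\kappa:E_a(y)\to E_{a'}(y')$ be the given bijection. Choose frames whose labellings are injective on these two sets. In each frame choose a vertex at which the resulting labels are active. By Lemma 1.6 a) there are labellings $\mu,\mu'$ onto $\Delta$ such that $\mu$ is injective on $E_a(y)$ and $\mu'\kappa=\mu$. Now apply the second part of Theorem 3.3. ∎

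## 5. Optimization problems and convex hulls

Let $\beta,\beta'$ be as in Theorem 4.3, and let $(H,\tau)$ be an equivalence between them. For $p\ne0$ the problem $\min\{\langle p,x\rangle:x\in\Omega_\beta\}$ has a unique solution $x_\beta(p)$, by strict convexity.

Under the Slater condition, a feasible point is optimal if and only if $p$ is a nonnegative combination of the vectors $B(t)$ active there [1, Theorem 4.3]. Write $u(e)$ for the first component of $e\in A_\beta$. Then
$$p=\sum_{e\in A_\beta(x_\beta(p))}\alpha_e\,u(e),\qquad\alpha_e\ge0,$$
and the multipliers $\alpha_e$ are unique by Theorem 4.3 a).

**5.1. Theorem.** *For $\beta,\beta'$ as in Theorem 4.3, the formulas $P(0)=0$ and $P(p)=\sum\alpha_e\,u(\tau(e))$ define a positively homogeneous homeomorphism of $R^n$, and*
$$x_{\beta'}(P(p))=H(x_\beta(p))\quad\text{for all }p\ne0.$$
*Corresponding constraints of the two problems have equal multipliers.*

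Proof. Let $M_\beta$ be the set of probability measures carried by one of the sets $A_\beta(x)$. These sets have at most $n$ points, and the graph of $x\mapsto A_\beta(x)$ is compact. So $M_\beta$ is weak* compact.

By the remarks above, $(s,\alpha)\mapsto s\int u\,d\alpha$ is a continuous bijection of $(0,\infty)\times M_\beta$ onto $R^n\setminus\{0\}$. By compactness and homogeneity it is a homeomorphism. The same holds for $\beta'$. In these coordinates $P$ is induced by the homeomorphism $M_\beta\to M_{\beta'}$ defined by $\tau$. The remaining assertions follow from $(*)$ and the optimality criterion. ∎

**5.2. Corollary.** *In the space of nonempty compact subsets of $R^n$, $n\ge2$, there is a residual set with the following property. The convex hulls of any two of its members are related by a homeomorphism which maps each proper face affinely onto a proper face.*

Proof. Let $T$ be the Cantor set. By Theorem 2.5 there is a dense $G_\delta$ set $D\subset C(T)^n$ of maps $a$ such that $\operatorname{co}a(T)$ has interior points and $a-q$ is universal for each rational interior point $q$.

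The map $a\mapsto a(T)$ is continuous. It is open and onto, since every nonempty clopen subset of $T$ maps continuously onto any given nonempty compact subset of $R^n$. The image of $D$ is analytic, so it has the Baire property. If its complement were residual in a nonempty open set, the preimage of that complement would be of second category and disjoint from $D$. Hence the image of $D$ is residual.

For a universal $a$, the proper faces of $\operatorname{co}a(T)$ are the simplices spanned by the compatible subsets of $E_a$. So the boundary is homeomorphic, by taking barycentres, to the compact space of probability measures carried by compatible sets. Any two universal maps on $T$ have labellings onto the same model, by Lemma 1.6 a). The map $\tau$ of Theorem 3.3 therefore induces a homeomorphism of the boundaries which is affine on every face. Extend it radially. ∎

Finally, no regularity of $\tau$ can be prescribed in Theorem 4.2 b).

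**5.3. Proposition.** *Let $\beta$ be as in Theorem 4.3, and let $\omega$ be a homeomorphism of $[0,\infty)$. The systems equivalent to $\beta$ by a map $\tau$ such that $\tau$ and $\tau^{-1}$ have modulus of continuity $\omega$ form a nowhere dense subset of $S\Gamma$. In particular, those equivalent to $\beta$ by a bi-Hölder $\tau$ form a set of first category.*

Proof. The set $A_\beta$ is infinite and compact, so it contains pairs of points at distances $d_j>0$ with $d_j\to0$. For any system $\beta'$ as in the statement, $A_{\beta'}$ contains, for every $j$, a pair at a distance in $[\omega^{-1}(d_j),\omega(d_j)]$.

The systems $\beta_0$ which have a polyhedral map $a$ are dense, by Lemma 2.3 a) and the openness of $(\beta,x_0,q)\mapsto a$. If $\Omega_{\beta_0}$ is unbounded, then so are all nearby feasible sets, by Lemmas 2.2 and 4.1. Hence no nearby system is equivalent to $\beta$.

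If $\Omega_{\beta_0}$ is bounded, let $s$ be the least distance between two points of the finite set $A_{\beta_0}$. Choose $j$ with $\omega(d_j)<s/2$, and then $\eta>0$ with $2\eta<\min\{\omega^{-1}(d_j),s/2\}$. By (2), for $\beta'$ near $\beta_0$ the set $A_{\beta'}$ lies within $\eta$ of $A_{\beta_0}$. So it has no pair at a distance in $[\omega^{-1}(d_j),\omega(d_j)]$.

For the last assertion it suffices to consider the countably many moduli $\omega(t)=kt^{1/k}$. ∎
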